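# HOW FAR SHOULD YOU WALK? RANKING AND RISK FOR WIDE EMBEDDINGS THAT MEMORIZE A SPARSE RANDOM GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide node embedding can memorize a sparse graph and score almost every unseen pair as a nonedge. We determine what it still predicts. We study all second-order stationary points of the expected skip-gram with negative sampling (SGNS) objective, with weight decay $\lambda\to0$ and width much larger than $\lambda^{-2}\log(1/\lambda)$.

First take independent edges and degrees of order $\Delta$, where $\log^{11}n\le\Delta\le\exp((\log n)^{1/3})$. Suppose that edge probabilities are comparable, and expected degrees equal, within each of finitely many components. If $T$ is the longest lag and $n^{-1/3}\le\lambda\ll\Delta^{-T/2}$, the normalized prediction converges to an explicit rescaling of the $T$th power of the edge-probability matrix. For $T=1$ this needs an approximate low-rank condition. The lag weights disappear from the limit. With one component, one-step training attains the Bayes AUC despite memorization. With homogeneous components of unequal degree, two is the only consistent window. Under the same scaling we find the one-step limit for every positive block model.

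On random lifts of a regular graph, with $n\to\infty$ before $\lambda\to0$, memorization acts as a spectral penalty set exactly at the Ramanujan bound. For two equal assortative blocks above this bound we obtain a closed-form window rule. In particular, two steps have lower probability loss than one whenever the degree is at most 25.

## 1 INTRODUCTION

LINE fits node vectors to edges, and DeepWalk fits them to pairs visited by short random walks (Tang et al., 2015; Perozzi et al., 2014). Both see the same graph. Anonymous (2027) asks how the second can then predict links better, and finds one mechanism: at fixed width and weak contrast, walking can offset structure that the embedding omits. That analysis concerns dense graphs and bounded global minimizers. It leaves open what training produces on a sparse graph, and which window is preferable there.

On a sparse graph the width can far exceed the degree, and an embedding can then separate its training pairs from all other pairs (Chanpuriya et al., 2020). A typical missing link enters training only as a negative sample, so its score is driven toward $-\infty$. It is not evident that any useful ordering survives. The experiments of Anonymous (2027, Table 10) add a second puzzle. For unregularized SGNS, placing mass .04, .10 or .50 on lag two changes AUC by nearly the same amount.

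We solve a wide, weakly regularized version of this problem. An ordering does survive, and it lies in the differences between scores that all tend to $-\infty$.

### 1.1 Our contributions

All results concern the expected objective, small positive weight decay, and width large relative to that decay. They hold at every second-order stationary point and need no weak-contrast expansion.

Theorem 1 treats independent edges with slowly growing degree, comparable probabilities, and equal expected degrees within components. It identifies the limiting prediction, under a low-rank condition when $T=1$. Only the longest lag matters. Corollary 1 shows that memorization can be harmless, that walking can raise AUC by a constant with no structure omitted, and that any fixed weight on an even longest lag can reverse the ranking.

Theorem 2 allows neighbors to have different degrees. For one-step training on any positive block model, under the same scaling, it gives the exact bias left by memorization.

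Theorem 3 treats regular block graphs of constant degree that have few short cycles and a Ramanujan bulk. The limit solves a finite maximum-entropy problem with no free parameter. Corollary 2 derives a window rule for two equal blocks.

### 1.2 Related work

Without a constraint or penalty, SGNS fits a shifted logarithm of the co-occurrence matrix (Levy and Goldberg, 2014; Qiu et al., 2018). This gives no ordering of pairs that never co-occur. Zhang and Tang (2024) and Barot et al. (2021) prove recovery from this matrix when walks connect typical pairs.

Davison and Austern (2023) and Davison et al. (2023) find limits of constrained minimizers. The closest result is that of Davison (2022), who adds weight decay and obtains a graphon fit with a nuclear-norm penalty. These theorems bound the factors and need the width to be small compared with the degree. Harker and Bhaskara (2024) analyze gradient descent on block models while the vectors are small. None of these results reaches the regime of vanishing training loss.

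Benign overfitting and self-induced regularization are established for regression (Bartlett et al., 2020, 2021). Vanishing penalties are known to select maximum-margin classifiers (Rosset et al., 2003). Here the margin solution is only the leading term, and link prediction depends on the next one.

Several of our tools are borrowed. We use the link between weight decay and the nuclear norm (Srebro et al., 2004), Hessian averaging (Mei et al., 2017), and maximum-entropy duality (Dudík et al., 2007). Lemma 2 is a stability version, for longer distances, of weighted Alon–Boppana bounds (Nilli, 1991; Srivastava and Trevisan, 2018). Its test vectors adapt the tree waves of Csóka et al. (2015) and Fan and Montanari (2017).

## 2 MODEL AND EVALUATION

We define training and evaluation here. The graph models appear with their theorems. Transposes are written $\top$, so a superscript $T$ is always a power.

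**Definition 1 (Walk pairs and objective).** Let a graph on $n$ vertices, none isolated, have adjacency matrix $A$, degree matrix $D$, and stationary law $\pi_i\propto D_{ii}$. Fix a finitely supported lag distribution $\omega$ with *longest lag* $T=\max\{\ell:\omega_\ell>0\}$. Positive pairs have law

$$C=\operatorname{diag}(\pi)\sum_{\ell\ge1}\omega_\ell(D^{-1}A)^\ell .$$

For fixed $b>0$, factors $U,V\in\mathbb R^{n\times d}$ and scores $F=UV^\top$, put

$$\mathcal L=\sum_{i,j}\big\{C_{ij}\operatorname{softplus}(-F_{ij})+b\pi_i\pi_j\operatorname{softplus}(F_{ij})\big\}+\frac{\lambda}{2n}\big(\|U\|_F^2+\|V\|_F^2\big).\tag{1}$$

**Definition 2 (Trained embedding).** An embedding is *trained* if the gradient of (1) vanishes and its Hessian is positive semidefinite.

Every local minimum is trained. So is the limit of gradient flow from almost every initialization. The flow converges because (1) is analytic and coercive (Absil et al., 2005), and the stable-manifold argument excludes strict saddles (Lee et al., 2016).

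**Definition 3 (Prediction and evaluation).** With $\sigma(z)=(1+e^{-z})^{-1}$, the predicted law of a future edge is

$$\widehat p_{ij}=\frac{\pi_i\pi_j\sigma(F_{ij})}{\sum_{i',j'}\pi_{i'}\pi_{j'}\sigma(F_{i'j'})}.\tag{2}$$

Let $p$ be the true law of a future edge and $\mathrm{unif}$ the uniform law on pairs. AUC is the probability that a pair drawn from $p$ is ranked by $\widehat p$ above an independent uniform pair, with half credit for ties. The *limiting risk* is the limit of $\mathrm{KL}(p\,\|\,(1-\tau)\widehat p+\tau\,\mathrm{unif})$, with $\tau\downarrow0$ taken last.

The degree-corrected decoder of Anonymous (2027) is proportional to $\pi_i\pi_je^{F_{ij}}$. In our regime $\sigma(F)/e^F\to1$ on almost all pairs, and using $\sigma$ keeps memorized pairs from dominating the normalization. No held-out labels are needed. Ranking by $p$ gives the Bayes AUC.

## 3 GRAPHS OF GROWING DEGREE

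Let $B$ be symmetric with zero diagonal. Draw $A_{ij}\sim\mathrm{Bern}(B_{ij})$ independently for $i<j$, and take $p\propto B$.

**Assumption 1 (Scaling).** The degree scale $\Delta$, decay $\lambda$ and width $d$ depend on $n$, with

$$\log^{11}n\le\Delta\le e^{(\log n)^{1/3}},\qquad n^{-1/3}\le\lambda=o(\Delta^{-T/2}),\qquad \frac{\lambda^2d}{\log(1/\lambda)}\to\infty .$$

For example, $\Delta$, $1/\lambda$ and $d$ can all be powers of $\log n$. The decay needs no tuning within this range.

### 3.1 The longest lag

**Assumption 2 (Equal degrees within components).** For a constant $M$, the vertices split into classes $V_k$ of size at least $n/M$, and $B$ vanishes between classes. Within a class, $\Delta/(Mn)\le B_{ij}\le M\Delta/n$ for $i\ne j$. Every row sum in $V_k$ is within one of a number $\Delta_k$.

If $T=1$, assume also that some uniformly bounded matrices $S$ of rank $o(\Delta)$ satisfy

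$$n^{-2}\sum_{B_{ij}>0}\big|S_{ij}-\log(nB_{ij}/\Delta)\big|\to0 .$$

A class may contain communities of its own. By step-function approximation, the assumption covers sparse samples from any fixed graphon that has a constant degree function and is bounded above and away from zero.

**Theorem 1 (The limit after memorization).** *Under Assumptions 1 and 2, define the probability law*

$$p^{(T)}_{ij}\ \propto\ \Delta_k^{-T/2}\,(B^T)_{ij},\qquad i\in V_k.\tag{3}$$

*Then $\mathcal L\to0$ and $\|\widehat p-p^{(T)}\|_1\to0$ in probability, uniformly over trained embeddings.*

The mechanism is visible in the training residuals. At a trained embedding, positive minus negative residuals form a matrix whose norm is limited by the weight decay. As the decay vanishes, the total residual becomes as large as this limit allows. On a tree-like graph, that forces the positive residual to spread evenly over pairs at distance exactly $T$.

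The negative residual must then cancel the large eigenvalues of this distance matrix, and it does so with maximal entropy. After normalization, the negative residual is the prediction (2).

### 3.2 Ranking and probability loss

**Corollary 1.** *Under Assumptions 1 and 2, the following limits hold in probability.*

*(a) With one class and $T=1$, the limiting risk is zero and AUC is within $o(1)$ of the Bayes AUC.*

*(b) Let $|V_k|=\zeta_kn$ and $B_{ij}=a_k\Delta/(\zeta_kn)$ within $V_k$, where the fixed numbers $a_k$ are not all equal. The limiting risk is zero if and only if $T=2$. For $\zeta=(1/4,3/4)$ and $a=(1,8)$, AUC tends to $.66875$ when $T=1$ and to the Bayes value $.70625$ when $T=2$.*

*(c) Let $B_{ij}=(\Delta/n)(1+\theta s_is_j)$, with balanced signs $s_i$ and fixed $-1<\theta<0$. AUC tends to $\frac12+\frac{|\theta|}4$ for odd $T$ and to $\frac12-\frac{|\theta|}4$ for even $T$.*

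Part (b) gives a reason to walk that involves no omitted structure. A vertex of degree $\Delta_k$ receives predicted degree proportional to $\Delta_k^{T/2}$, so one step takes a square root and two steps undo it. In part (c), the lag law $(.999,.001)$ already reverses the optimal ranking.

### 3.3 Unequal degrees along edges

Take fixed blocks of sizes $\zeta_xn$ and let $B_{ij}=\Delta W_{xy}/n$ for distinct $i,j$ in blocks $x,y$. Here $W$ is any fixed symmetric matrix with positive entries. Consider the convex problem over symmetric $\kappa$ and positive $t$:

$$\text{maximize }\sum_{x,y}\zeta_x\zeta_yW_{xy}\kappa_{xy}\quad\text{subject to}\quad t_x+\sum_y\frac{\zeta_yW_{xy}\kappa_{xy}^2}{t_y}\le1\ \text{ for all }x.\tag{4}$$

**Theorem 2 (One-step degree bias).** *Problem (4) has a maximizer, and it satisfies*

$$\kappa_{xy}=\frac{t_xt_y}{\nu_xt_x+\nu_yt_y},\qquad \nu_x=\sum_y\zeta_yW_{xy}\kappa_{xy}.\tag{5}$$

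*Let $p^\kappa_{ij}\propto B_{ij}\kappa_{xy}$. Under Assumption 1 with $T=1$, $\mathcal L\to0$ and $\|\widehat p-p^\kappa\|_1\to0$ in probability, uniformly over trained embeddings.*

The distortion is thus described by two numbers per block. Suppose $W$ is a degree baseline times a community kernel with constant row means, and degree and community labels are independent. The solution for the baseline alone then satisfies the optimality conditions of (4). The prediction is the true probability times a function of the two degree labels, and all community structure is retained.

## 4 GRAPHS OF CONSTANT DEGREE

At constant degree the negative residual cancels the large eigenvalues only in part. This leaves a shrinkage that depends on the window.

### 4.1 The limiting prediction

**Assumption 3 (Regular block graphs).** Fix $\Delta=q+1\ge3$, block proportions $\zeta$, and a transition matrix $P$. The graphs are simple and $\Delta$-regular, and each vertex of block $x$ has exactly $\Delta P_{xy}$ neighbors in block $y$. For each fixed radius, all but $o(n)$ balls are trees. On vectors that sum to zero on every block, $A$ has norm at most $2\sqrt q+o(1)$.

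Random lifts of a fixed regular multigraph, conditioned to be simple, have these properties in probability. The norm bound is the theorem of Bordenave and Collins (2019). A future edge has block pair $(x,y)$ with probability $\zeta_xP_{xy}$ and is uniform within that block pair.

Define polynomials by $\phi_0=1$, $\phi_1(\theta)=\theta$ and $q\phi_{\ell+1}=(q+1)\theta\phi_\ell-\phi_{\ell-1}$. Then $\phi_\ell(A/\Delta)$ is the transition matrix of $\ell$ nonbacktracking steps. Its norm on the infinite tree is

$$\rho_\ell=\Big(1+\ell\,\frac{q-1}{q+1}\Big)q^{-\ell/2}.\tag{6}$$

In particular, $\rho_1=2\sqrt q/(q+1)$ is the Ramanujan bound.

View a block kernel $\Gamma$ as an integral operator on $L^2(\zeta)$. Among nonnegative kernels of mean one, let $\Gamma^*$ solve

$$\text{minimize }\sum_{x,y}\zeta_x\zeta_y\Gamma_{xy}\log\Gamma_{xy}\quad\text{subject to}\quad\|\phi_T(P)-(1+\rho_T)\Gamma\|\le\rho_T.\tag{7}$$

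**Theorem 3 (Memorization as a spectral penalty).** *Under Assumption 3, problem (7) has a unique solution. Put $p^*_{ij}=\Gamma^*_{xy}/n^2$ for $i,j$ in blocks $x,y$. Then*

$$\lim_{\lambda\downarrow0}\ \limsup_{n\to\infty}\ \sup\big(\mathcal L+\|\widehat p-p^*\|_1\big)=0,$$

*where the supremum is over trained embeddings of width $d\ge\lambda^{-3}$.*

The weight decay, the number of negatives and the lag weights are all absent from (7). The degree and the longest lag set the strength of the regularization.

### 4.2 A window rule

**Corollary 2.** *In the limit of Theorem 3, take two equal blocks with signs $s_x$, and let $\theta\in(-1,1)$ be the second eigenvalue of $P$. Then $\Gamma^*_{xy}=1+\gamma_Ts_xs_y$, where*

$$\gamma_T=\operatorname{sgn}(\phi_T(\theta))\,\frac{(|\phi_T(\theta)|-\rho_T)_+}{1+\rho_T}.\tag{8}$$

*If $|\theta|\le\rho_1$, the limit is uniform for every window. If $\theta>\rho_1$, every window attains the Bayes AUC, and the windows of least limiting risk are exactly those that maximize $\gamma_T$. In that case two steps have lower risk than one if and only if*

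$$\theta>\frac{q(1+\rho_2)}{(q+1)(1+\rho_1)}-\rho_1.\tag{9}$$

*When $\Delta\le25$, every $\theta>\rho_1$ satisfies (9).*

A longer walk weakens the signal $\phi_T(\theta)$, but it also lowers the penalty $\rho_T$. Table 1 shows the balance in one case.

*Table 1: Formula (8) for $\Delta=8$ and $\theta=3/4$. All later values are below .082, so window three is best.*

| $T$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_T$ | .053 | .105 | .124 | .113 | .089 |

## 5 SCOPE

**Limitations and conclusion.** We have not treated finite corpora, narrow embeddings, or training with no weight decay. Our width condition is sufficient and may be far from necessary. For $T\ge2$, the limit when neighbors have unequal expected degrees remains open. The constant-degree theorem does not cover independent edges. The gain in Corollary 2 concerns the probability scale, whereas the gain in Corollary 1(b) also changes the ranking.

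Within these models, memorizing the graph does not prevent link prediction. Memorization supplies its own regularizer, and the window acts through its last step.

## A FROM STATIONARY POINTS TO MAXIMUM ENTROPY

Write $\|X\|$ for the operator norm, $\|X\|_*$ for the nuclear norm, and $|X|=n^{-1}\sum_{ij}|X_{ij}|$ for the mean absolute row sum. The positive constants $K,c$ may change between lines and depend only on $\omega$, $b$ and the fixed model parameters. We assume $c/n\le\pi_i\le K/n$, which holds in each application.

### A.1 Residuals

Define the scaled residuals

$$\alpha_{ij}=\frac n\lambda C_{ij}\sigma(-F_{ij}),\qquad\beta_{ij}=\frac n\lambda b\pi_i\pi_j\sigma(F_{ij}).$$

Thus $\widehat p\propto\beta$. The row sums of $\alpha$ are at most $K/\lambda$, and $\|\beta\|_F\le K/\lambda$.

Let $h$ be binary entropy. For $0\le\alpha'\le nC/\lambda$ and $0\le\beta'\le nb\pi\pi^\top/\lambda$, put

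$$\mathcal D(\alpha',\beta')=\frac1\lambda\sum_{ij}\Big\{C_{ij}\,h\Big(\frac{\lambda\alpha'_{ij}}{nC_{ij}}\Big)+b\pi_i\pi_j\,h\Big(\frac{\lambda\beta'_{ij}}{nb\pi_i\pi_j}\Big)\Big\}.$$

The first term is omitted when $C_{ij}=0$.

**Lemma 1.** *A trained embedding satisfies $\|\alpha-\beta\|\le1+K/(\lambda^2d)$. Moreover, $\mathcal L/\lambda=\mathcal D(\alpha,\beta)\ge\mathcal D(\alpha',\beta')$ whenever $\|\alpha'-\beta'\|\le1$.*

*Proof.* We have $\operatorname{softplus}(z)\ge h(s)+sz$, with equality at $s=\sigma(z)$. Therefore

$$\frac{\mathcal L}\lambda\ge\mathcal D(\alpha',\beta')+\frac1n\Big\{\frac{\|U\|_F^2+\|V\|_F^2}2-\langle\alpha'-\beta',F\rangle\Big\},$$

with equality at $(\alpha,\beta)$. The braces are nonnegative if $\|\alpha'-\beta'\|\le1$. They vanish at $(\alpha,\beta)$, because stationarity gives $U=(\alpha-\beta)V$ and $V=(\alpha-\beta)^\top U$. This proves the second claim.

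The loss is convex in each row $u_i$, so that row is optimal given the others. Comparison with $u_i=0$ gives $\lambda\|u_i\|^2/(2n)\le(1+b)\pi_i\log2$. Hence $\|u_i\|^2\le K/\lambda$, and likewise $\|v_j\|^2\le K/\lambda$.

Perturb $(U,V)$ in the direction $(xz^\top,yz^\top)$, where $z$ is a coordinate vector of $\mathbb R^d$. The Hessian condition reads

$$2x^\top(\alpha-\beta)y\le\|x\|^2+\|y\|^2+\frac n\lambda\sum_{ij}(C_{ij}+b\pi_i\pi_j)\,\sigma'(F_{ij})\,(x_iv_j^\top z+y_ju_i^\top z)^2.$$

Averaged over $z$, the last square is at most $K(x_i^2+y_j^2)/(\lambda d)$. Both marginals of $C$ equal $\pi$, so the averaged last term is at most $K(\|x\|^2+\|y\|^2)/(\lambda^2d)$. □

### A.2 Comparison with a reference pair

The next statement reduces each theorem to finding a nearly feasible pair of residuals whose mass cannot be exceeded.

**Proposition 1.** *Consider a sequence of graphs and trained embeddings. Let $\alpha_0,\beta_0$ be nonnegative matrices, let $m=|\alpha_0|\ge1$, and let $\eta\ge1/(\lambda^2d)$. Suppose that $\lambda m\to0$, $\eta\log(1/\lambda)\to0$, and*

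*(a) $\alpha_0\le KmnC$ and $\beta_0\le Km/n$ entrywise;*

*(b) $\|\alpha_0-\beta_0\|\le1+K\eta$ and $|\beta_0|\ge m+1-K\eta m$;*

*(c) $|\alpha|+c|\alpha-\alpha_0|^2/m\le(1+K\eta)m$.*

*Let $p_0\propto\beta_0$. Then $\mathcal L\to0$, $|\alpha-\alpha_0|=o(m)$, $|\beta|-|\beta_0|=o(m)$, and*

$$\mathrm{KL}(\widehat p\,\|\,\pi\pi^\top)\le\mathrm{KL}(p_0\,\|\,\pi\pi^\top)+o(1).\tag{10}$$

*Let $S$ be uniformly bounded matrices with $\|S\|_*=o(nm)$, and let $r_{ij}\propto\pi_i\pi_je^{S_{ij}}$. Then*

$$\|\widehat p-p_0\|_1\le2\sqrt{2\,\mathrm{KL}(p_0\|r)}+o(1).\tag{11}$$

*Proof.* **Separating mass from entropy.** Put $H=\log(1/(\lambda m))$. Then $H\to\infty$ and $\eta H\to0$. Define entrywise

$$f=\frac{\alpha}{mnC},\qquad g=\frac{\beta}{mn\pi\pi^\top},$$

and define $f_0,g_0$ in the same way. Both $f_0$ and $g_0$ are bounded by (a). Expectations involving $f$ use the law $C$, and those involving $g$ use $\pi\pi^\top$. Thus $\mathbb Ef=|\alpha|/m$ and $\mathbb Eg=|\beta|/m$. Set

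$$\mathcal E(f,g)=\mathbb E[f\log(e/f)]+\mathbb E[g\log(eb/g)]\le1+b.$$

Apply Lemma 1 with $(\alpha',\beta')=(\alpha_0,\beta_0)/(1+K\eta)$. This pair eventually lies in the domain of $\mathcal D$, by (a) and $\lambda m\to0$. Since $s\log(e/s)-s^2\le h(s)\le s\log(e/s)$, we obtain

$$H(\mathbb Ef+\mathbb Eg)+\mathcal E(f,g)\ \ge\ \frac{\mathcal L}{\lambda m}\ \ge\ H(\mathbb Ef_0+\mathbb Eg_0)+\mathcal E(f_0,g_0)-o(1).\tag{12}$$

**The masses.** Put $\delta=|\alpha-\alpha_0|/m=\mathbb E|f-f_0|$. Testing $\alpha-\beta$ on the all-ones vector gives $|\beta|\le|\alpha|+1+K\eta$. With (b) and (c), this yields

$$\mathbb Ef\le\mathbb Ef_0+K\eta-c\delta^2,\qquad\mathbb Eg\le\mathbb Eg_0+K\eta.\tag{13}$$

The term $\mathcal E(f_0,g_0)$ is bounded. Dividing (12) by $H$ and using (13) shows that $\delta\to0$ and $\mathbb Eg-\mathbb Eg_0\to0$. Also $\mathcal L\le K\lambda mH\to0$.

**The entropies.** Because $\eta H\to0$, (12) and (13) give $\mathcal E(f,g)\ge\mathcal E(f_0,g_0)-o(1)$.

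The function $\psi(s)=s\log(e/s)$ is concave and subadditive, and $\psi(s)\le2\sqrt s$. Use subadditivity where $f>f_0$ and the tangent at $f_0$ where $f<f_0$. This gives $\mathbb E\psi(f)\le\mathbb E\psi(f_0)+2\sqrt\delta+K\delta$. Hence $\mathbb E[g\log g]\le\mathbb E[g_0\log g_0]+o(1)$. The masses of $g$ and $g_0$ are bounded away from zero and differ by $o(1)$, so normalization proves (10).

**Total variation.** Write

$$\beta-\beta_0=(\alpha-\alpha_0)-(\alpha-\beta)+(\alpha_0-\beta_0).$$

Its inner product with $S$ has absolute value at most $Knm\delta+K\|S\|_*=o(nm)$. Therefore $\mathbb E_{\widehat p}S-\mathbb E_{p_0}S\to0$, and (10) becomes $\mathrm{KL}(\widehat p\|r)\le\mathrm{KL}(p_0\|r)+o(1)$. Pinsker's inequality, applied to both divergences, proves (11). □

## B THE LARGEST POSITIVE RESIDUAL

This appendix supplies condition (c) for nearly regular graphs. Fix integers $q,R\ge2$, and suppose all degrees lie in $[(1-\varepsilon)q+1,\ q+1]$. Call a vertex *good* if its ball of radius $R+3T$ induces a tree. Let $\xi$ be the fraction of other vertices.

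Let $A_T$ count nonbacktracking walks of length $T$. With $\rho_T$ as in (6), put

$$\alpha_0=\frac{A_T}{(q+1)q^{T-1}\rho_T}.\tag{14}$$

Its row sums are $(1-O(\varepsilon))/\rho_T$. Each counted walk contributes at least $\omega_T\pi_i(q+1)^{-T}$ to $C_{ij}$, so $\alpha_0\le KnC/\rho_T$.

**Lemma 2.** *Let $\alpha\ge0$ be supported on pairs within distance $T$, with row sums at most $K/\lambda$, where $\lambda\le1$. Suppose $\|\beta\|_F\le K/\lambda$ and $\|\alpha-\beta\|\le1+K\eta$, where $\eta$ is sufficiently small and*

$$\varepsilon R+R^{-2}+\frac\xi\lambda+\frac{(q+1)^{R+2T}}{\lambda\sqrt n}\le K\eta.\tag{15}$$

*Then, with constants independent of $q$ and $R$,*

$$\rho_T|\alpha|+c\rho_T^2|\alpha-\alpha_0|^2\le1+K\eta.$$

*Proof.* **Test vectors.** Take $w_r$ proportional to $\min(r-2T,\,2T+R-r)_+$, with $\sum_rw_r^2=q/(q+1)$. For $|a|\le2T$,

$$\sum_rw_rw_{r+a}=\sum_rw_r^2-\frac12\sum_r(w_r-w_{r+a})^2\ge(1-KR^{-2})\sum_rw_r^2.\tag{16}$$

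Set $\Phi_{jv}=w_{\operatorname{dist}(j,v)}\,q^{-\operatorname{dist}(j,v)/2}$ and $X=\Phi\Phi^\top$. A sphere of radius $r$ has at most $(q+1)q^{r-1}$ vertices. Therefore $X_{jj}\le1$ and $\|\Phi\|\le(q+1)^{R+2T}$.

Let $j,j'$ be within distance $T$ of a good vertex, and at distance $\ell\ge1$ from each other. Group the vertices $v$ by the point where they branch from the path between $j$ and $j'$. In the regular tree, depth $t\ge1$ contains $q^t$ vertices beyond each endpoint and $(q-1)q^{t-1}$ beyond each interior point. In our graph the relevant counts are at least $1-K\varepsilon R$ times these. Summing over depths with (16) gives

$$X_{jj'}\ge(1-K\eta)\,q^{-\ell/2}\,\frac{2q+(\ell-1)(q-1)}{q+1}=(1-K\eta)\rho_\ell.\tag{17}$$

The same count gives $X_{jj}\ge1-K\eta$. On the infinite regular tree it gives $X_{jj'}\to\rho_\ell$ as $R\to\infty$. Thus $\rho_{\operatorname{dist}(j,j')}$ is a positive semidefinite kernel on a ball of radius $T$.

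Define $Q(y)=\sum_{j,j'}y_jy_{j'}\rho_{\operatorname{dist}(j,j')}$. We have

$$\|\alpha\Phi\|_F\le\|\alpha-\beta\|\,\|\Phi\|_F+\|\beta\|_F\|\Phi\|\le(1+K\eta)\sqrt n.$$

The rows $\alpha_i$ are nonnegative, so (17) implies

$$\frac1n\sum_{i\text{ good}}Q(\alpha_i)\le1+K\eta.\tag{18}$$

**An inequality on one ball.** Let $y$ be a probability vector on the radius-$T$ ball about a vertex $o$ of the regular tree. Let $u$ be uniform on the outer sphere. Write $y'$ for the restriction of $y$ to that sphere, and put $s=1-\|y'\|_1$.

Cauchy–Schwarz for $Q$, against the point mass at $o$, gives

$$Q(y)\ge\Big(\sum_jy_j\rho_{\operatorname{dist}(o,j)}\Big)^2\ge\rho_T^2(1+cs).\tag{19}$$

The last step uses $\rho_\ell/\rho_{\ell-1}\le\rho_1\le2\sqrt2/3$. In particular, $Q(u)\ge\rho_T^2$.

On the outer sphere, the kernel of $Q$ is

$$\rho_{2T}+\sum_{a=0}^{T-1}(\rho_{2a}-\rho_{2a+2})\,\mathbf 1\{\operatorname{dist}(j,j')\le2a\}.$$

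Each indicator describes an equivalence relation, so it is positive semidefinite. The term $a=0$ is $(1-\rho_2)I$, and the whole kernel has constant row sums. Consequently,

$$\begin{aligned}Q(y)\ge Q(y')&\ge(1-s)^2Q(u)+(1-\rho_2)\|y'-(1-s)u\|_2^2\\&\ge\rho_T^2\big\{1-2s+c\|y'-(1-s)u\|_1^2\big\}.\end{aligned}\tag{20}$$

Here the sphere has $(q+1)q^{T-1}\le K/\rho_T^2$ vertices.

Take a convex combination of (19) and (20), with a small fixed weight on (20). Since $\|y-u\|_1\le2s+\|y'-(1-s)u\|_1$, we get $Q(y)\ge\rho_T^2(1+c\|y-u\|_1^2)$.

For general $y\ge0$, put $\mu=\rho_T\|y\|_1$. Homogeneity and $\mu^2=2\mu-1+(\mu-1)^2$ yield

$$Q(y)\ge2\rho_T\|y\|_1-1+c\|\rho_Ty-u\|_1^2.\tag{21}$$

**Summing the rows.** Embed the ball about a good vertex $i$ in the regular tree, and extend $\alpha_i$ by zero. The restriction of $u$ to the actual ball is row $i$ of $\rho_T\alpha_0$. Insert (21) into (18) and apply Jensen's inequality to the squared term. The remaining rows of $\rho_T\alpha$ and $\rho_T\alpha_0$ contribute at most $K\xi/\lambda\le K\eta$ to their mean row sums. □

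## C PROOFS FOR GROWING DEGREE

### C.1 Random-graph estimates

Put

$$\varepsilon=K\sqrt{\log n/\Delta},\qquad R=\lceil(\log n)^{3/5}\rceil,\qquad\eta=(\log n)^{-7/6}+\frac1{\lambda^2d}.$$

Assumption 1 gives $\eta\log(1/\lambda)\to0$ and $(K\Delta)^R=n^{o(1)}$.

By Bernstein's inequality, with probability tending to one all degrees are within a factor $1\pm\varepsilon/4$ of their means. In the model of Theorem 2, the same holds for the number of neighbors in each block.

A vertex that is not good has a path leading to a cycle, with at most $2(R+3T)+1$ edges in total. Counting these subgraphs gives $\mathbb E\xi\le n^{-1+o(1)}$. Hence $\xi\le n^{-1/2}$ with probability tending to one, and (15) holds for every $q\le K\Delta$.

We also use a published norm bound, in the following special case.

**Lemma 3 (Brailovskaya and van Handel, 2024; Lehner, 1999).** *Let $Y$ be symmetric with zero diagonal and independent centered entries above it. Suppose $|Y_{ij}|\le K/\sqrt\Delta$ and $\mathbb EY_{ij}^2\le K/n$, with $\Delta$ as in Assumption 1. If positive numbers $t_i$ satisfy $t_i+\sum_j\mathbb EY_{ij}^2/t_j\le1$ for all $i$, then with probability tending to one*

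$$\|Y\|\le1+K\Delta^{-1/6}(\log n)^{2/3}\le1+K\eta.$$

Indeed, the first reference bounds $\|Y\|$ by the norm of its free model plus

$$K\big\{n^{-1/4}(\log n)^{3/4}+\Delta^{-1/6}(\log n)^{2/3}+\Delta^{-1/2}\log n\big\}.$$

Lehner's formula gives the free norm as $\inf_{Z\succ0}\lambda_{\max}(Z^{-1}+\mathbb E[YZY])$. We take $Z=\operatorname{diag}(1/t_i)$.

All these events concern the graph alone. This makes the conclusions below uniform over trained embeddings.

### C.2 Proof of Theorem 1

**The positive reference.** In class $V_k$, take $q=\lfloor(1+\varepsilon/3)\Delta_k\rfloor$ and define $\alpha_0$ by (14). Set $\alpha_0=\beta_0=0$ between classes. Then $m\asymp\Delta^{T/2}$, so $\lambda m\to0$.

Restricting $\alpha-\beta$ to a class does not increase its norm. Lemma 2 therefore applies to each class. The class sizes and the values of $\rho_T$ are comparable, so summing over classes gives condition (c).

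**The negative reference.** Work in one class. The nonbacktracking matrices satisfy $A_1=A$, $A_2=A^2-D$, and

$$A_{\ell+1}=AA_\ell-(D-I)A_{\ell-1}\qquad(\ell\ge2).$$

Define $E_\ell$ by the same recursion, with $E=A-B$ in place of $A$ and with $D$ unchanged. Set

$$\beta_0=\frac{A_T-E_T}{(q+1)q^{T-1}\rho_T}.$$

Lemma 3, with $Y=E/(2\sqrt q)$ and $t_i=1/2$, gives $\|E\|\le2\sqrt q(1+K\eta)$. Since $D/q=I+O(\varepsilon)$, the recursion shows that

$$q^{-T/2}E_T=\mathsf U_T\big(E/(2\sqrt q)\big)+O(\varepsilon)$$

in operator norm. Here $\mathsf U_T$ is the Chebyshev polynomial of the second kind, which is bounded by $T+1$ on $[-1,1]$. Also

$$(q+1)q^{T-1}\rho_T=(T+1)q^{T/2}(1+O(1/q)).$$

Thus $\|\alpha_0-\beta_0\|\le1+K\eta$.

We next estimate the entries of $\beta_0$. For $T=1$, $A_1-E_1=B$. For $T\ge2$, expand $A=B+E$. Then $A_T-E_T$ is a signed sum of boundedly many products of $B$, $E$, $D$ and $D-I$, each containing a factor $B$. All factors have absolute row and column sums at most $K\Delta$. There are three kinds of product.

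- The product $B^T$ has entries of order $\Delta^T/n$.
- A product containing a diagonal factor has at most $T-1$ factors, so its entries are $O(\Delta^{T-1}/n)$.
- Every other product contains $EB$ or $BE$. With probability tending to one, Bernstein's inequality bounds all entries of these two matrices by $K\varepsilon\Delta^2/n$. The product then has entries $O(\varepsilon\Delta^T/n)$.

Consequently $\beta_0\ge0$ and

$$(\beta_0)_{ij}=(1+o(1))\,\frac{(B^T)_{ij}}{(T+1)\Delta_k^{T/2}}$$

uniformly. This proves (a) and gives $p_0=(1+o(1))p^{(T)}$ entrywise. Testing $\alpha_0-\beta_0$ on the all-ones vector gives $|\beta_0|\ge m-2$. Since $1/m=O(\eta)$, condition (b) follows.

**Choosing the test matrix.** Within a class, $\log((p_0)_{ij}/(\pi_i\pi_j))$ differs from $\log Z_{ij}$, where $Z=nB^T/\Delta^T$, by a bounded class constant and $o(1)$. We approximate $\log Z$.

For $T=1$, use the matrices of Assumption 2. Their nuclear norms are at most $\sqrt{\operatorname{rank}S}\,\|S\|_F=o(n\sqrt\Delta)$.

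For $T\ge2$, the entries of $Z$ within a class lie in a fixed compact subinterval of $(0,\infty)$. They are inner products of vectors of bounded length, namely the rows of $\sqrt nB/\Delta$ and $\sqrt nB^{T-1}/\Delta^{T-1}$. Taking tensor powers shows that each fixed entrywise polynomial in $Z$ has nuclear norm $O(n)$. Choose a polynomial that approximates the logarithm uniformly on the interval.

In both cases add the class constants, and give $S$ a large fixed negative value between classes. These changes cost $O(n)$ in nuclear norm. They make $\limsup\mathrm{KL}(p_0\|r)$ as small as we wish. Equation (11) completes the proof. □

### C.3 Proof of Corollary 1

Since $n^2p_{ij}$ is bounded, the risk at fixed $\tau$ is Lipschitz in $\widehat p$ for the norm $\|\cdot\|_1$. We may therefore compute it from $p^{(T)}$.

For (a), $p^{(1)}=p$. Ranking by $\widehat p$ is optimal when positives are drawn from $\widehat p$. Changing the positive law to $p$ changes every AUC by at most $\|\widehat p-p\|_1/2$. The AUC regret is thus at most $\|\widehat p-p\|_1$.

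In the AUC examples of (b) and (c), the off-diagonal pairs fall into finitely many groups. The law $p$ is constant on each group, and the limiting predictions differ between groups. Comparisons within a group earn half credit on average under any ordering. Comparisons between groups follow the limit with probability tending to one. Hence AUC converges to that of the limit.

For (b), the limit gives class $k$ mass proportional to $\zeta_ka_k^{T/2}$, spread uniformly. The true mass is proportional to $\zeta_ka_k$. These laws agree exactly when $T=2$.

In the example, the two classes and the cross pairs have uniform masses $1/16$, $9/16$, $6/16$ and true masses $1/25$, $24/25$, $0$. The prediction per pair is proportional to $a_k^{T/2}/\zeta_k$. One step ranks the first class higher, because $4>4\sqrt8/3$, and two steps rank the second higher. The two AUC values are

$$\frac1{25}\cdot\frac{31}{32}+\frac{24}{25}\cdot\frac{21}{32}=\frac{535}{800},\qquad\frac1{25}\cdot\frac{13}{32}+\frac{24}{25}\cdot\frac{23}{32}=\frac{565}{800}.$$

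For (c), the limit is proportional to $1+\theta^Ts_is_j$. Ranking equal-sign pairs first gives AUC $1/2+\theta/4$, and ranking them last gives $1/2-\theta/4$. □

### C.4 Proof of Theorem 2

**The finite problem.** The constraints in (4) bound $t$ and $\kappa$. Suppose $t_x\to0$ along a maximizing sequence. Then $\kappa_{xy}\to0$ for every $y$. Set $\kappa_{xy}=0$ for $y\ne x$, set $t_x=1/2$, and give $\kappa_{xx}$ a small fixed positive value. This preserves feasibility and eventually raises the objective by a fixed amount, a contradiction. A maximizer therefore exists.

The problem is convex and strictly feasible. Its multipliers $\zeta_x\nu_x\ge0$ satisfy

$$\kappa_{xy}\Big(\frac{\nu_x}{t_y}+\frac{\nu_y}{t_x}\Big)=1,\qquad\nu_xt_x^2=\sum_y\zeta_yW_{xy}\kappa_{xy}^2\nu_y.\tag{22}$$

Taking $y=x$ in the first equation shows that $\nu_x>0$, so all constraints are tight. Multiply the first equation by $\zeta_yW_{xy}\kappa_{xy}$ and sum over $y$. The result is

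$$\sum_y\zeta_yW_{xy}\kappa_{xy}=\nu_x(1-t_x)+\nu_xt_x=\nu_x.$$

This proves (5).

**The reference pair.** Let vertices inherit the parameters of their blocks. Put

$$(\alpha_0)_{ij}=\frac{A_{ij}\kappa_{ij}}{\sqrt\Delta},\qquad(\beta_0)_{ij}=\frac{B_{ij}\kappa_{ij}}{\sqrt\Delta}.$$

Row $i$ of $\alpha_0$ has sum $\sqrt\Delta\,\nu_i(1+O(\varepsilon))$. Thus $m=\sqrt\Delta\,\bar\nu(1+O(\varepsilon))$, where $\bar\nu=\sum_x\zeta_x\nu_x$. Condition (a) is immediate. Lemma 3 and the constraints in (4) give $\|\alpha_0-\beta_0\|\le1+K\eta$, and (b) follows as in Appendix C.2.

**Test vectors.** For (c) we reweight the construction of Lemma 2. For neighbors $i,j$, define

$$\chi_{ij}=\frac{\kappa_{ij}^2\nu_j}{\Delta t_i^2\nu_i}.$$

By (22) and the concentration of neighbor counts,

$$\sum_{j\sim i}\chi_{ij}=1+O(\varepsilon),\qquad\sqrt{\nu_i\nu_j}\,\big(\sqrt{\chi_{ij}}+\sqrt{\chi_{ji}}\big)=\Delta^{-1/2}.\tag{23}$$

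Let $\chi(j,v)$ be the product of these weights along a chosen shortest path from $j$ to $v$. Normalize the earlier weights so that $\sum_rw_r^2=1$. Put $\Phi_{jv}=w_{\operatorname{dist}(j,v)}\sqrt{\nu_j\chi(j,v)}$ and $X=\Phi\Phi^\top$.

Then $X_{jj}\le(1+K\eta)\nu_j$ and $\|\Phi\|=n^{o(1)}$. The argument for (18) gives

$$\frac1n\sum_i\alpha_i^\top X\alpha_i\le\bar\nu+K\eta.\tag{24}$$

Let $j\ne j'$ be neighbors of a good vertex $i$. There are three branch points on the path $j,i,j'$. At each relevant depth beyond one of them, the path weights sum to at least $1-K\varepsilon R$. Equations (16) and (23) give

$$\begin{aligned}X_{jj'}&\ge(1-K\eta)\sqrt{\nu_j\nu_{j'}}\,\big(\sqrt{\chi_{j'i}\chi_{ij}}+\sqrt{\chi_{ji}\chi_{j'i}}+\sqrt{\chi_{ji}\chi_{ij'}}\big)\\&=(1-K\eta)\Big(\frac1{\Delta\nu_i}-\sqrt{\nu_j\chi_{ij}\,\nu_{j'}\chi_{ij'}}\Big).\end{aligned}$$

Similarly $X_{jj}\ge(1-K\eta)\nu_j$. The last bracket is $O(1/\Delta)$, so it may be added to this diagonal bound after increasing $K$.

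**Stability.** Write $y=\alpha_i$, $z_j=\sqrt{\nu_j}\,y_j$ and $e_j=\sqrt{\chi_{ij}}$. We have shown that

$$y^\top Xy\ge(1-K\eta)\Big\{\frac{\|y\|_1^2}{\Delta\nu_i}+\|z\|_2^2-\langle e,z\rangle^2\Big\}.$$

Let $z^\perp$ be the component of $z$ orthogonal to $e$. By (23), the last two terms are at least $\|z^\perp\|_2^2-K\varepsilon\|z\|_2^2$. Also $\|z\|_2^2\le2y^\top Xy$, because $X$ and $y$ are nonnegative.

The vector $(e_j/\sqrt{\nu_j})_j$ is proportional to row $i$ of $\alpha_0$, which we call $y_0$. Since $i$ has at most $K\Delta$ neighbors, some $a\ge0$ satisfies

$$(1+K\eta)\,y^\top Xy\ge\frac{\|y\|_1^2}{\Delta\nu_i}+\frac c\Delta\|y-ay_0\|_1^2.$$

Moreover, $\|y-y_0\|_1\le2\|y-ay_0\|_1+\big|\|y\|_1-\|y_0\|_1\big|$. Completing the square around $\|y\|_1=\sqrt\Delta\,\nu_i$ now gives

$$(1+K\eta)\,y^\top Xy\ge\frac{2\|y\|_1}{\sqrt\Delta}-\nu_i+\frac c\Delta\|y-y_0\|_1^2-K\eta.$$

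Average over good vertices and use (24). The other rows cost at most $K\xi/\lambda$. This proves (c).

Finally, $p_0=p^\kappa$. Off the diagonal, $\log((p_0)_{ij}/(\pi_i\pi_j))$ is within $o(1)$ of a bounded block-constant matrix. Use that matrix as $S$ in (11). □

## D PROOFS FOR CONSTANT DEGREE

Let $\mathsf T_\ell$ be the Chebyshev polynomial of the first kind. The recursion for $\phi_\ell$ gives

$$\phi_\ell(\rho_1z)=q^{-\ell/2}\,\frac{2\mathsf T_\ell(z)+(q-1)\mathsf U_\ell(z)}{q+1}.$$

Hence $|\phi_\ell|\le\rho_\ell=\phi_\ell(\rho_1)$ on $[-\rho_1,\rho_1]$. For $\ell\ge1$, $\phi_\ell$ is strictly increasing beyond $\rho_1$.

### D.1 Proof of Theorem 3

Let $J$ be the constant kernel one. The kernel $(\phi_T(P)+\rho_TJ)/(1+\rho_T)$ is feasible in (7). Compactness and strict convexity give a unique minimizer.

Suppose the theorem fails. Then there are decays $\lambda\to0$ and, for each, arbitrarily large graphs with trained embeddings whose error stays above a fixed positive number. Take $\eta=\lambda$, $R=\lceil1/\lambda\rceil$ and $\varepsilon=0$. Choose each graph large enough that (15) holds and that the spectral error in Assumption 3 is at most $\lambda$.

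The matrix (14) is $\alpha_0=\phi_T(A/\Delta)/\rho_T$, so $m=1/\rho_T$. Put

$$(\beta_0)_{ij}=\frac{(1+\rho_T)\Gamma^*_{xy}}{n\rho_T},$$

which has $|\beta_0|=m+1$. Both matrices preserve the block-constant vectors and their orthogonal complement.

On the first space, $\|\alpha_0-\beta_0\|\le1$ by (7). On the second, $\beta_0$ vanishes and $\|\alpha_0\|\le1+K\eta$. Thus (a) and (b) hold, and Lemma 2 gives (c). Proposition 1 applies, and in particular $\mathcal L\to0$.

Let $\bar p$ be obtained by averaging $\widehat p$ over each block pair. Pass to a subsequence on which $n^2\bar p$ converges to a kernel $\Gamma$. Compress $\alpha-\beta$ to the block-constant vectors. Since $|\alpha-\alpha_0|\to0$ and $|\beta|\to m+1$, the compression converges to

$$\frac{\phi_T(P)-(1+\rho_T)\Gamma}{\rho_T}.$$

Its norm is at most one by Lemma 1, so $\Gamma$ is feasible. By the chain rule and (10),

$$\mathrm{KL}(\bar p\,\|\,\mathrm{unif})+\mathrm{KL}(\widehat p\,\|\,\bar p)\le\mathrm{KL}(p^*\|\,\mathrm{unif})+o(1).$$

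Uniqueness forces $\Gamma=\Gamma^*$ and $\mathrm{KL}(\widehat p\|\bar p)\to0$. Pinsker's inequality gives $\|\widehat p-p^*\|_1\to0$, a contradiction. □

### D.2 Proof of Corollary 2

For a feasible $\Gamma$, the operator in (7) has quadratic form $-\rho_T$ at the unit vector $\mathbf 1$. Its norm is at most $\rho_T$, so both it and its adjoint send $\mathbf 1$ to $-\rho_T\mathbf 1$. Both marginals of $\Gamma$ are therefore uniform.

With two equal blocks this means $\Gamma_{xy}=1+\gamma s_xs_y$. The constraint becomes $|\phi_T(\theta)-(1+\rho_T)\gamma|\le\rho_T$, and the objective increases with $|\gamma|$. This proves (8), including the case $|\theta|\le\rho_1$.

Let $\theta>\rho_1$. Then $\gamma_T>0$, and the grouping argument of Appendix C.3 gives the Bayes AUC. The identity

$$q(\phi_\ell-\phi_{\ell+1})=(\phi_{\ell-1}-\phi_\ell)+\Delta(1-\theta)\phi_\ell$$

shows by induction that $\phi_\ell(\theta)$ decreases in $\ell$, and then that its limit is zero. Hence $0<\gamma_T<\theta$, and $\gamma_T$ attains a maximum. The limiting risk is

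$$\frac{1+\theta}2\log\frac{1+\theta}{1+\gamma_T}+\frac{1-\theta}2\log\frac{1-\theta}{1-\gamma_T}.$$

It is strictly decreasing in $\gamma_T$ on $(0,\theta)$, which proves the window rule.

Since $\phi_2(\theta)-\rho_2=\frac{q+1}q(\theta^2-\rho_1^2)$, the inequality $\gamma_2>\gamma_1$ is equivalent to (9). The right side of (9) is at most $\rho_1$ exactly when

$$4q^{-1/2}+4q^{-1}+4q^{-3/2}+q^{-2}\ge1.$$

The left side decreases in $q$. It exceeds $1.018$ at $q=24$ and equals $.9936$ at $q=25$. The inequality therefore holds exactly for $\Delta\le25$. □
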